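# The Number of Running Sums Needed in Sequential Adversarial Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adversarial hypothesis testing, each hypothesis is a closed convex set of full-support distributions on a finite alphabet. Modak, Bakshi, Dey and Prabhakaran [1] attain both Chernoff–Stein exponents with a sequential test that runs two log-likelihood ratios. We determine the worst-case cost of using fewer. Consider $M$ hypotheses and tests that see the data only through $k$ running sums of fixed scores, read with Gaussian noise of an arbitrary fixed level. Suppose the log-likelihood ratios are bounded by $c\ge6$. The worst-case factor by which the expected sample size must grow to recover all the optimal exponents is $1$ for $k\ge M(M-1)$, is within $3$ of $c/2$ for $M(M-1)/2\le k<M(M-1)$, and is infinite for smaller $k$. For two hypotheses we also treat noiseless threshold tests on one sum. Time-varying thresholds always attain a region given by Rényi divergences, and constant thresholds always attain the fixed length region. Five-letter examples show that neither guarantee can be improved by any constant factor.

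## I. Introduction

A fixed length test between two distributions $p$ and $q$ must trade one error exponent against the other [2]. Wald's sequential probability ratio test (SPRT) removes this tradeoff and attains $D(q\|p)$ and $D(p\|q)$ together [3], [4]. It needs only one running sum and two constant thresholds. For $M$ distributions, $M-1$ sums determine all the pairwise likelihood ratios used by the corresponding test [5].

In the adversarial problem of Brandão, Harrow, Lee and Peres [6], a hypothesis is a convex set, and the law of each sample is selected from it as a function of the past. The fixed length exponents are those of the hardest pair of distributions [6], [7]. Modak, Bakshi, Dey and Prabhakaran [1] show that sequential testing again removes the tradeoff. The pairs that minimize $D(p\|q)$ and $D(q\|p)$ may differ, and their test keeps a separate likelihood ratio for each. This raises the question of whether one well-chosen statistic could replace the two.

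For contamination classes, a single clipped ratio gives a robust SPRT [8]. Gül and Zoubir [9] observe that certain robust ratios for divergence balls do not give minimax SPRTs. The exact minimax tests of Fauß, Zoubir and Poor [10] use distributions that depend on the state of the test. Boroumand and Guillén i Fàbregas [11] compute the exponents of a given mismatched SPRT. In the fixed length setting, Unnikrishnan et al. [12] analyse tests built from a few features through the mismatched divergence, and Goldenshluger, Juditsky and Nemirovski [13] use one statistic for each pair of convex hypotheses. Managoli and Prabhakaran [14] limit the number of states of an adversarial test, with no constraint on the number of samples.

### A. Our work

We prove lower bounds that hold for every choice of statistics. For tests that must tolerate noise in reading their sums, $M(M-1)$ sums are sufficient and, in the worst case, necessary to attain all the optimal exponents. With one sum fewer, the sample size can grow by a factor of about $c/2$, where $c$ bounds the log-likelihood ratios. The worst-case loss stays at this level down to $M(M-1)/2$ sums (Theorem 1).

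For two hypotheses, we find the best regions that can be guaranteed by noiseless threshold tests on one sum (Theorems 2 and 3). In particular, the relative gain of Wald's test over fixed length tests can be arbitrarily small, even with the best score. Our converses use only i.i.d. adversaries, so they also apply to composite i.i.d. testing.

### B. Notation

Logarithms are natural, and $y^+=\max(y,0)$. We write $p[f]=\sum_xp(x)f(x)$, and $\mathbf 1_x$ is the point mass at $x$. A set appearing as an argument of $D(\cdot\|\cdot)$ is minimized over. We use

$$\varphi(s,t):=s\log(s/t)-s+t=\max_y\{ys-(e^y-1)t\}\ge0,$$

so that $D(p\|q)=\sum_x\varphi(p(x),q(x))$.

## II. Problem Setup

Let $\mathcal P_0,\dots,\mathcal P_{M-1}$ be nonempty sets of distributions on a finite alphabet $\mathcal X$. We assume the following throughout.

(A1) The sets are closed, convex and pairwise disjoint.

(A2) All their members have full support.

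The *range* of the family is the maximum of $|\log(p(x)/q(x))|$ over all $x$ and all $p,q$ from different sets.

Under $H_i$, the conditional law of $X_t$ given the past is a member of $\mathcal P_i$ chosen by the adversary. A test consists of a stopping time $\tau$ and a decision $Z$. Let $\pi_{i|j}$ be the supremum of $\Pr(Z=i)$ over strategies under $H_j$. Let $\bar\tau$ be the supremum of $\mathbb E[\tau]$ over all hypotheses and strategies.

For a *score* $f$ on $\mathcal X$, put $S_t=\sum_{s\le t}f(X_s)$. We consider three classes of tests.

- A *$k$-sum test* with noise level $\sigma>0$ has a score $f:\mathcal X\to[-1,1]^k$ and observes only $Y_t=S_t+\sigma\xi_t$. The $\xi_t$ are i.i.d. standard Gaussian vectors, independent of the data. The test may be randomized and may use all past readings in any way.
- A *threshold test*, for $M=2$, has a real score and thresholds $-\infty\le\beta_t<\alpha_t\le\infty$. It reads $S_t$ exactly and stops as soon as $S_t\ge\alpha_t$, with $Z=0$, or $S_t\le\beta_t$, with $Z=1$.
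- A *Wald test* is a threshold test with constant thresholds $\beta<0<\alpha$.

Some imprecision is needed in the first class, because exact readings of one sum with an injective score reveal every sample. The noise does not accumulate over time.

An array $E=(E_{i|j})_{i\ne j}$ of positive numbers is *achievable* by a class if, for every $\delta\in(0,1)$ and all large $n$, the class contains a test with

$$\bar\tau\le n,\qquad \pi_{i|j}\le e^{-n(1-\delta)E_{i|j}}\quad(i\ne j).$$

The score may depend on $n$, $\delta$ and $\sigma$. Let $\mathcal E_k$ be the set of arrays achievable by $k$-sum tests at every noise level. Let $\mathcal E_{\rm T}$ and $\mathcal E_{\rm W}$ be the sets achievable by threshold tests and Wald tests. For $M=2$ we write $\mathcal P=\mathcal P_0$, $\mathcal Q=\mathcal P_1$, $E_0=E_{1|0}$ and $E_1=E_{0|1}$.

No test of any kind can have $E_{i|j}>D_{ij}:=D(\mathcal P_i\|\mathcal P_j)$, by (2) below. We therefore define the *loss* with $k$ sums as

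$$\inf\{\rho>0:(D_{ij}/\rho)_{i\neq j}\in\mathcal E_k\},\qquad\inf\emptyset=\infty.$$

This is the factor by which the expected sample size must grow to restore all the optimal exponents. Let $\rho_{M,k}(c)$ be its supremum over all alphabets and all families of $M$ sets with range at most $c$. Define $\rho_{\rm W}(c)$ in the same way for $M=2$ and $\mathcal E_{\rm W}$.

## III. Results

**Theorem 1.** *Let $M\ge2$, $k\ge1$, $c\ge6$ and $N=M(M-1)/2$. Then*

$$\begin{aligned}
\rho_{M,k}(c)&=1 &&\text{if } k\ge2N,\\
|\rho_{M,k}(c)-c/2|&\le3 &&\text{if } N\le k<2N,\\
\rho_{M,k}(c)&=\infty &&\text{if } k<N.
\end{aligned}$$

*A single family on $5N$ letters gives all the lower bounds.*

For $M=2$, the first line is the result of [1], adapted to noisy readings. The second line gives the worst-case cost of dropping one of its two ratios. It holds for noiseless threshold tests too, since $\mathcal E_{\rm T}=\mathcal E_1$ by Lemma 2.

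Section VI turns to the whole tradeoff between the two exponents when there is one sum. Section VII does the same for Wald tests.

## IV. Key Lemmas

We use two standard facts. The first is the Gibbs formula

$$\log q[e^\ell]=\max_r\{r[\ell]-D(r\|q)\}.\tag{1}$$

The second is Wald's change of measure bound. Let $\mathbb P,\mathbb Q$ be two laws of a process, and let $d_t$ be the divergence between their conditional laws of step $t$ given the past. If $\tau$ is a stopping time and $F\subseteq\{\tau<\infty\}$ is determined by time $\tau$, then

$$\mathbb P(F)\log\frac1{\mathbb Q(F)}\le\log2+\mathbb E_{\mathbb P}\sum_{t\le\tau}d_t.\tag{2}$$

This follows from the chain rule and data processing at time $\min(\tau,m)$, on letting $m\to\infty$.

### A. The exponents of a given score

Call $\ell:\mathcal X\to\mathbb R$ an *$E$-certificate* for $(\mathcal P,\mathcal Q)$ if

$$p[\ell]\ge E\ \text{ for all }p\in\mathcal P,\qquad q[e^\ell]\le1\ \text{ for all }q\in\mathcal Q.$$

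For a score $f$, define

$$D_f(\mathcal P\|\mathcal Q):=\min\{D(r\|q):p\in\mathcal P,\ q\in\mathcal Q,\ r[f]=p[f]\},$$

where $r$ ranges over all distributions. This is the mismatched divergence of [12], minimized over the two sets. It is at most $D(\mathcal P\|\mathcal Q)$, and adding components to $f$ cannot decrease it. It depends on $f$ only through

$$V_f:=\Big\{v\in\mathbb R^{\mathcal X}:\sum_xv(x)=0,\ \sum_xv(x)f(x)=0\Big\}.$$

**Lemma 1.** *$D_f(\mathcal P\|\mathcal Q)$ is the largest $E$ for which some affine function of $f$ is an $E$-certificate for $(\mathcal P,\mathcal Q)$.*

*Proof.* If $\ell$ is such a certificate and $r[f]=p[f]$, then (1) gives $D(r\|q)\ge r[\ell]=p[\ell]\ge E$.

For the other direction, we apply the closest pair argument of [6] to the convex set

$$\tilde{\mathcal P}=\{r:r[f]=p[f]\text{ for some }p\in\mathcal P\}\supseteq\mathcal P.$$

Let $(r^*,q^*)$ minimize the divergence on $\tilde{\mathcal P}\times\mathcal Q$. Then $r^*$ has full support, since otherwise the derivative towards a member of $\mathcal P$ would be $-\infty$. Put $\ell=\log(r^*/q^*)$. The first-order conditions give $p[\ell]\ge D(r^*\|q^*)$ and $q[e^\ell]\le1$. They also give $\ell\perp V_f$, so $\ell$ is affine in $f$. ∎

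**Lemma 2.** *A positive array $E$ lies in $\mathcal E_k$ if and only if some $f:\mathcal X\to\mathbb R^k$ satisfies $E_{i|j}\le D_f(\mathcal P_i\|\mathcal P_j)$ for all $i\ne j$. For $M=2$, $\mathcal E_{\rm T}=\mathcal E_1$.*

*Proof.* The converses for both classes are in Appendix A. For achievability, scale $f$ into $[-1,1]^k$. By Lemma 1 there are $E_{i|j}$-certificates $\ell_{ij}=\langle\theta_{ij},f\rangle+\theta'_{ij}$ for $(\mathcal P_i,\mathcal P_j)$. Put $L^{ij}_t=\langle\theta_{ij},Y_t\rangle+t\theta'_{ij}$. Stop at the first $t\ge1$ at which some $i$ satisfies

$$L_t^{ij}\ge n(1-\delta)E_{i|j}+2\log t\quad\text{for all }j\ne i,\tag{3}$$

and output the least such $i$.

Under $H_j$, we have $\mathbb E[e^{L^{ij}_t}]\le e^{\sigma^2\|\theta_{ij}\|^2/2}$ for every strategy. Markov's inequality and a sum over $t$ give $\pi_{i|j}=O(e^{-n(1-\delta)E_{i|j}})$.

Under $H_i$, let $n$ be large and $t\ge(1-\delta/2)n$. The right side of (3) is then at most $(1-\delta/4)tE_{i|j}$, while each $\ell_{ij}(X_s)$ has conditional mean at least $E_{i|j}$. The Azuma–Hoeffding inequality and the Gaussian tail bound give $\Pr(\tau>t)\le Ce^{-\gamma t}$, with $C,\gamma>0$ independent of $n$ and the strategy. Hence $\bar\tau\le(1-\delta/2)n+O(1)\le n$. Since $\delta$ is arbitrary, $E\in\mathcal E_k$.

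For $M=2$ and $k=1$, run this test with $\sigma=0$. Jensen's inequality gives $p[\ell_{01}]>0\ge q[\ell_{01}]$ and $q[\ell_{10}]>0\ge p[\ell_{10}]$. Thus $\theta_{01}$ and $\theta_{10}$ have opposite signs, and the rule is a threshold test for $f$ or $-f$. If the two stopping regions overlap, we lower $\beta_t$ to just below $\alpha_t$. This leaves the rule unchanged because $S_t$ takes finitely many values. ∎

For a pair $(\mathcal P,\mathcal Q)$, define

$$h(\lambda):=\min_{p\in\mathcal P,\,q\in\mathcal Q}\ -\log\sum_xp(x)^{1-\lambda}q(x)^\lambda,\qquad0\le\lambda\le1.$$

Thus $h(\lambda)/\lambda$ is the least Rényi divergence of order $1-\lambda$ from $\mathcal P$ to $\mathcal Q$.

**Lemma 3.** *Fix $\lambda\in(0,1)$, let $(p_\lambda,q_\lambda)$ attain $h=h(\lambda)$, and put $f=\log(p_\lambda/q_\lambda)$. For all $p\in\mathcal P$ and $q\in\mathcal Q$,*

$$q[e^{(1-\lambda)f}]\le e^{-h},\quad p[e^{-\lambda f}]\le e^{-h},\quad q[f]\le-\frac h{1-\lambda},\quad p[f]\ge\frac h\lambda.\tag{4}$$

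*Consequently,*

$$D_f(\mathcal P\|\mathcal Q)\ge\frac h\lambda,\qquad D_f(\mathcal Q\|\mathcal P)\ge\frac h{1-\lambda}.\tag{5}$$

*If the range is at most $c$, then*

$$(1-\lambda)D(\mathcal P\|\mathcal Q)+\lambda D(\mathcal Q\|\mathcal P)\le\Big(c+\frac1{\lambda(1-\lambda)}\Big)h.\tag{6}$$

The first two inequalities in (4) are as in [1, Appendix A]. Inequality (6) is a two-sided form of the familiar comparison between divergence and Hellinger distance [15].

*Proof.* The first two inequalities in (4) are the first-order conditions at $q_\lambda$ and $p_\lambda$. Jensen's inequality gives the other two. By (4), the functions $(1-\lambda)f+h$ and $-\lambda f+h$ are certificates for the values in (5).

For (6), put $\nu=1-\lambda$. We claim that for $s,t>0$,

$$\nu\varphi(s,t)+\lambda\varphi(t,s)\le\Big(\Big|\log\frac st\Big|+\frac1{\lambda\nu}\Big)\big(\nu s+\lambda t-s^\nu t^\lambda\big).$$

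By homogeneity and symmetry, we may take $t=1$ and $s=e^y$ with $y\ge0$. Compare the coefficients of $y^m/m!$. Both vanish for $m<2$. For $m\ge2$, the left one is $\nu(m-1)+\lambda$ and the right one is $m(\nu-\nu^{m-1})+\sum_{l=0}^{m-2}\nu^l$. The right exceeds the left by

$$2\nu+\sum_{l=1}^{m-2}\nu^l-m\nu^{m-1}\ge0,$$

which proves the claim. Sum it over $x$ with $s=p_\lambda(x)$ and $t=q_\lambda(x)$, and use $1-e^{-h}\le h$. ∎

### B. A family of examples

Fix $G,T>0$, $0<\epsilon\le1/T$ and $0<\zeta\le1/10$. Let $K\subseteq[0,G]^2$ be a compact convex set that contains $(G,0)$ and $(0,G)$ but not the origin. Put

$$g(\lambda):=\min_{\kappa\in K}\{(1-\lambda)\kappa_0+\lambda\kappa_1\}\le G\min(\lambda,1-\lambda).\tag{7}$$

Let $B=T+3G$. For $z=(z_0,z_1)\in[-B,B]^2$, define a distribution on $\{1,\dots,5\}$ by

$$u_z=(1-2\zeta)\Big(\tfrac13+\tfrac{z_0}{12B},\ \tfrac13+\tfrac{z_1}{12B},\ \tfrac13-\tfrac{z_0+z_1}{12B},\ 0,\ 0\Big)+\zeta(\mathbf 1_4+\mathbf 1_5).$$

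Let $\mathcal U$ be the set of all $u_z$, and let

$$\mathcal P=\Big\{\frac{u_{\kappa-(a,0)}+\epsilon a\mathbf 1_4}{1+\epsilon a}:\kappa\in K,\ 0\le a\le T\Big\},\qquad
\mathcal Q=\Big\{\frac{u_{(0,b)}+\epsilon b\mathbf 1_5}{1+\epsilon b}:0\le b\le T\Big\}.$$

These sets are compact and convex, being normalizations of compact convex sets of positive measures. Comparing letters 4 and 5 shows that a common member would have $a=b=0$, and hence $\kappa=0$. So (A1) and (A2) hold. Bounding the likelihood ratio by $1+\epsilon a$ or $1+\epsilon b$ gives

$$D(u_{\kappa-(a,0)}\|\mathcal P)\le\epsilon a,\qquad D(u_{(0,b)}\|\mathcal Q)\le\epsilon b\qquad(\kappa\in K,\ a,b\in[0,T]).\tag{8}$$

In particular, $u_\kappa\in\mathcal P$ and $u_0\in\mathcal Q$.

Informally, one adversary can move $z$ horizontally and the other vertically, each at the price of occasionally emitting a revealing letter. By (8), long runs without this letter are not very unlikely. One sum sees only a projection of $z$, so during such a run one of the two moves imitates the opposite hypothesis.

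For $M$ hypotheses, let $N=M(M-1)/2$. An observation is a pair $(J,x)$, where $J$ is a uniformly distributed two-element subset of $\{0,\dots,M-1\}$ and $x\in\{1,\dots,5\}$. The set $\mathcal P_i$ consists of all such distributions in which the law of $x$ given $J$ lies in

$$\mathcal P\ \text{ if }i=\min J,\qquad\mathcal Q\ \text{ if }i=\max J,\qquad\mathcal U\ \text{ if }i\notin J.$$

This family satisfies (A1) and (A2). For $M=2$ it is $(\mathcal P,\mathcal Q)$.

**Lemma 4.** *For this family, let $f$ have $k<2N$ components. There are $i<j$ for which one of the following holds.*

*(a) $D_f(\mathcal P_i\|\mathcal P_j)=0$.*

*(b) For some $\lambda\in(0,1)$, with $a=g(\lambda)/(1-\lambda)$ and $b=g(\lambda)/\lambda$,*

$$D_f(\mathcal P_i\|\mathcal P_j)\le\frac{\epsilon b}N\ \text{ if }b\le T,\qquad D_f(\mathcal P_j\|\mathcal P_i)\le\frac{\epsilon a}N\ \text{ if }a\le T.$$

*If $k<N$, then (a) holds for some $i<j$.*

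*Proof.* For $\mathbf z=(z_J)_J$, put $u_{\mathbf z}(J,x)=u_{z_J}(x)/N$. The map $\mathbf z\mapsto u_{\mathbf z}[f]$ is affine in $2N>k$ variables, so it is constant along some direction $\mathbf v\ne0$. Choose $J=\{i,j\}$, with $i<j$, to maximize $\|v_J\|_\infty$.

Suppose that $y,y'\in[-G,G]^2$ and $y'-y=sv_J$. We extend them to $\mathbf z$ and $\mathbf z'=\mathbf z+s\mathbf v$ with $z_J=y$, so that in every other block $\mathbf z$ is permitted under $H_i$ and $\mathbf z'$ is permitted under $H_j$. For $J'\ne J$ we have $\|sv_{J'}\|_\infty\le2G$. If $j\notin J'$, choose $z_{J'}\in K\cup\{0\}$ permitted under $H_i$. Then $z'_{J'}\in[-3G,3G]^2$, which is permitted under $H_j$. Otherwise $i\notin J'$, and we choose $z'_{J'}$ first. By construction, $u_{\mathbf z}[f]=u_{\mathbf z'}[f]$.

If the coordinates of $v_J$ have nonnegative product, a multiple $\kappa$ of $v_J$ lies on the segment from $(G,0)$ to $(0,G)$, and hence in $K$. Take $y=\kappa$ and $y'=0$. Then $u_{\mathbf z}\in\mathcal P_i$ and $u_{\mathbf z'}\in\mathcal P_j$, which gives (a).

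Otherwise $v_J\perp(1-\lambda,\lambda)$ for some $\lambda\in(0,1)$. Let $\kappa$ attain $g(\lambda)$. Both $\kappa-(0,b)$ and $\kappa-(a,0)$ are orthogonal to $(1-\lambda,\lambda)$, so they are multiples of $v_J$. Also $a,b\le G$ by (7).

- If $b\le T$, take $y=\kappa$ and $y'=(0,b)$. Then $u_{\mathbf z}\in\mathcal P_i$, and $D(u_{\mathbf z'}\|\mathcal P_j)\le\epsilon b/N$ by (8).
- If $a\le T$, take $y=\kappa-(a,0)$ and $y'=0$. Then $u_{\mathbf z'}\in\mathcal P_j$, and $D(u_{\mathbf z}\|\mathcal P_i)\le\epsilon a/N$ by (8).

This gives (b). If $k<N$, we can choose $\mathbf v$ in the $N$-dimensional subspace where each block has two equal coordinates, and then (a) holds. ∎

**Lemma 5.** *Let $G\ge3$, $T\ge2$, $K=\operatorname{conv}\{(G,0),(1,1),(0,G)\}$ and $\zeta=\epsilon e^{-G}$. Then $g\le1$. For small $\epsilon$, the range is at most $G+\log(4T)$, and $D_{ij}\ge\epsilon(G-2)/N$ for all $i\ne j$.*

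*Proof.* The point $(1,1)$ gives $g\le1$. On $\mathcal P\cup\mathcal Q\cup\mathcal U$, the probability of each of the letters 1, 2, 3 varies by a factor of at most 6. The probabilities of 4 and 5 lie in $[\zeta/2,\ \zeta(1+Te^G)]$. This proves the bound on the range.

By the chain rule, it remains to show that $D(\mathcal P\|\mathcal Q)$ and $D(\mathcal Q\|\mathcal P)$ are at least $\epsilon(G-2)$. Suppose that $D(p\|q)<\epsilon(G-2)$ along a sequence $\epsilon\to0$. Pass to a subsequence on which the parameters of $p$ and $q$ converge to $(\kappa,a,b)$. Pinsker's inequality gives $p-q\to0$, so $(a,b)=\kappa\in K$. Checking the vertices of $K$ gives $Ga+b\ge G$.

Put $\omega=e^{-G}$. Keep only letters 4 and 5, and take $y=G$ and $y=-G$ in the formula for $\varphi$. This gives

$$\begin{aligned}
\liminf\frac{D(p\|q)}\epsilon&\ge\varphi(\omega+a,\omega)+\varphi(\omega,\omega+b)\\
&\ge Ga+(1-\omega)b-1\\
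&\ge(1-\omega)G-1>G-2,
\end{aligned}$$

a contradiction. For $D(\mathcal Q\|\mathcal P)$, exchange the roles of $a$ and $b$. ∎

## V. Proof of Theorem 1

### A. Proof of achievability

If $k\ge2N$, include in $f$ the log-likelihood ratio of a pair attaining $D_{ij}$, for each $i\ne j$. By the first-order conditions in the proof of Lemma 1, this ratio is a $D_{ij}$-certificate. Lemmas 1 and 2 show that the loss is 1.

If $k\ge N$, use one component for each unordered pair of hypotheses. Name its sets so that $D:=D(\mathcal P\|\mathcal Q)\ge D':=D(\mathcal Q\|\mathcal P)$, and take the score of Lemma 3 with

$$\lambda=\max\Big\{\frac13,\ \frac{D'}{D+D'}\Big\}\in\Big[\frac13,\frac12\Big].$$

Then $\lambda D\ge(1-\lambda)D'$. Also $(1-\lambda)D+\lambda D'\ge2\lambda D$. This is immediate for $\lambda=1/3$, and otherwise it says $D^2+D'^2\ge2DD'$. By (6),

$$(c+9/2)\,h(\lambda)\ge2\lambda D\ge2(1-\lambda)D'.$$

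By (5) and Lemma 2, the loss is at most $(c+9/2)/2\le c/2+3$.

### B. Proof of converse

Take the family of Lemma 5 with $T=2$ and $G=c-\log8\ge3$. Its range is at most $c$. If $k<N$, Lemmas 2 and 4 show that $\mathcal E_k$ is empty.

Now let $k<2N$ and $E\in\mathcal E_k$. The score given by Lemma 2 must fall under case (b) of Lemma 4. Since $g\le1$, one of $a,b$ is at most 2. Hence some $E_{i|j}$ is at most $2\epsilon/N$, whereas every $D_{ij}$ is at least $\epsilon(G-2)/N$. The loss is therefore at least $(G-2)/2\ge c/2-3$. ∎

## VI. Tradeoff with One Sum

Let $M=2$. Define two sets of positive pairs:

$$\begin{aligned}
\mathcal F&=\{(E_0,E_1):(1-\lambda)E_0+\lambda E_1\le h(\lambda)\text{ for some }\lambda\in(0,1)\},\\
\mathcal R&=\{(E_0,E_1):\max\{(1-\lambda)E_0,\ \lambda E_1\}\le h(\lambda)\text{ for some }\lambda\in(0,1)\}.
\end{aligned}$$

The set $\mathcal F$ is the fixed length region. This is [1, Theorem 4] after a minimax exchange; see also [7]. Each supporting line of the fixed length curve has two intercepts, and these pairs of intercepts generate $\mathcal R$.

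Call a function on $[0,1]$ a *profile* if it is concave, Lipschitz, zero at both endpoints and not identically zero. Every $h$ is a profile. The next theorem shows that no shape of the fixed length curve, taken up to scale, guarantees more than $\mathcal R$ robustly.

**Theorem 2.** *For every pair satisfying (A1) and (A2), $\mathcal R\subseteq\mathcal E_1=\mathcal E_{\rm T}$. Conversely, for every profile $g$ and every $\delta\in(0,1)$, there are $\epsilon>0$ and such a pair on five letters with*

$$(1-\delta)\epsilon g\le h\le\epsilon g\tag{9}$$

*and $(1-\delta)\mathcal E_1\subseteq\mathcal R$.*

### A. Proof of achievability

Combine (5) with Lemma 2.

### B. Proof of converse

Let $G$ be a Lipschitz constant of $g$. Use the construction of Section IV-B with any $T\ge G$ and

$$K=\{\kappa\in[0,G]^2:(1-\lambda)\kappa_0+\lambda\kappa_1\ge g(\lambda)\text{ for all }\lambda\in[0,1]\}.$$

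Since $g(\lambda)\le G\min(\lambda,1-\lambda)$, this set contains $(G,0)$ and $(0,G)$. It omits the origin because $g\not\equiv0$. A supporting line of $g$ at an interior point has slope in $[-G,G]$, so its values at 0 and 1 lie in $[0,G]$. Thus (7) recovers the given $g$.

For the upper bound in (9), let $\kappa$ attain $g(\lambda)$ and take $(a,b)=\kappa$. The corresponding distributions satisfy $p\ge u_{(0,b)}/(1+\epsilon a)$ and $q\ge u_{(0,b)}/(1+\epsilon b)$. Hence $\sum p^{1-\lambda}q^\lambda\ge e^{-\epsilon g(\lambda)}$.

For the lower bound, choose $\lambda_0\in(0,1/2)$ with

$$g(\lambda_0)\ge(1-\delta/2)\lambda_0\,g'(0^+),\qquad g(1-\lambda_0)\ge(1-\delta/2)\lambda_0\,|g'(1^-)|.$$

Let $\lambda\in I:=[\lambda_0,1-\lambda_0]$, and set $\zeta=0$ for the moment. For parameters $(\kappa,a,b)$, put $z=\kappa-(a,0)$, $z'=(0,b)$ and $d=\|z-z'\|_\infty$. Pinsker's inequality for Rényi divergence [16] gives

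$$-\log\sum u_z^{1-\lambda}u_{z'}^\lambda\ge\tfrac12\lambda(1-\lambda)\|u_z-u_{z'}\|_1^2\ge\gamma d^2,$$

where $\gamma>0$ depends only on $\lambda_0$ and $B$. Since $(1-\lambda)a+\lambda b\ge g(\lambda)-d$,

$$\begin{aligned}
-\log\sum p^{1-\lambda}q^\lambda
&=(1-\lambda)\log(1+\epsilon a)+\lambda\log(1+\epsilon b)-\log\sum u_z^{1-\lambda}u_{z'}^\lambda\\
&\ge\frac{\epsilon\,(g(\lambda)-d)}{1+\epsilon T}+\gamma d^2
\ \ge\ \frac{\epsilon g(\lambda)}{1+\epsilon T}-\frac{\epsilon^2}{4\gamma}.
\end{aligned}$$

Fix $\epsilon$ so small that this is at least $(1-\delta/4)\epsilon g(\lambda)$ on $I$. The left side is uniformly continuous in $(\lambda,\kappa,a,b,\zeta)$ for $\lambda\in I$ and $\zeta\in[0,1/10]$. So $h\ge(1-\delta/2)\epsilon g$ on $I$ for some $\zeta>0$. For $\lambda<\lambda_0$, concavity gives

$$h(\lambda)\ge\frac\lambda{\lambda_0}h(\lambda_0)\ge(1-\delta/2)^2\epsilon\lambda g'(0^+)\ge(1-\delta)\epsilon g(\lambda).$$

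The other endpoint is handled in the same way. This proves (9).

Finally, let $(E_0,E_1)\in\mathcal E_1$. Since $T\ge G$, both bounds in Lemma 4(b) apply. Together with Lemma 2, they give some $\lambda$ with

$$\max\{(1-\lambda)E_0,\ \lambda E_1\}\le\epsilon g(\lambda)\le\frac{h(\lambda)}{1-\delta}.\qquad∎$$

## VII. Tradeoff with Constant Thresholds

**Theorem 3.** *For every pair satisfying (A1) and (A2), $\mathcal F\subseteq\mathcal E_{\rm W}$. The pair in Theorem 2 can be chosen so that, in addition, $(1-\delta)\mathcal E_{\rm W}\subseteq\mathcal F$. For $c\ge9$,*

$$c-2\log c-5\le\rho_{\rm W}(c)\le c+4.$$

For example, take $g(\lambda)=\lambda(1-\lambda)$, the profile of a Gaussian shift. In units of $\epsilon$, and up to a factor arbitrarily close to 1, a single pair of sets has the following regions.

| Class of tests | Achievable region |
|---|---|
| Fixed length tests | $\sqrt{E_0}+\sqrt{E_1}\le1$ |
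| Wald tests with any score | $\sqrt{E_0}+\sqrt{E_1}\le1$ |
| One sum with arbitrary thresholds | $E_0+E_1\le1$ |
| The two-ratio test of [1] | $\max(E_0,E_1)\le1$ |

The last row uses $D(\mathcal P\|\mathcal Q)=h'(0^+)$ and $D(\mathcal Q\|\mathcal P)=-h'(1^-)$.

The proof rests on the following description of $\mathcal E_{\rm W}$. For a given score and two simple hypotheses, the exponents are computed in [11].

**Lemma 6.** *A positive pair lies in $\mathcal E_{\rm W}$ if and only if there are a real score $f$ and $\theta_0,\theta_1>0$ such that $\theta_0f$ is an $E_1$-certificate for $(\mathcal P,\mathcal Q)$ and $-\theta_1f$ is an $E_0$-certificate for $(\mathcal Q,\mathcal P)$.*

*Proof.* Given the certificates, take $\alpha=n(1-\delta)E_1/\theta_0$ and $\beta=-n(1-\delta)E_0/\theta_1$. The maximal inequality for nonnegative supermartingales bounds the errors. The stopping time is bounded as in Lemma 2.

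Conversely, take Wald tests with $n\to\infty$ and $\delta\to0$. Scale their scores so that $\|f_n\|_\infty=1$, and pass to a subsequence with $f_n\to f$. Fix $p\in\mathcal P$ and $\eta\in(0,1)$. Under i.i.d. $p$, Markov's inequality gives

$$\Pr(\tau\le(1+\eta)n,\ Z=0)\ge\frac\eta{1+\eta}-o(1).$$

By Kolmogorov's inequality, with probability tending to 1 we have $S_t\le t\,p[f_n]+\eta n$ for all $t\le(1+\eta)n$. Since $\eta$ is arbitrary, the upper thresholds $\alpha^{(n)}$ satisfy $\limsup\alpha^{(n)}/n\le p[f]^+$.

Now let $q\in\mathcal Q$, and let $r$ be any distribution with $r[f]>0$. Let $\mathbb P$ emit a maximizer of $f$ for $m$ steps and i.i.d. samples from $r$ afterwards. By Hoeffding's inequality, we can fix $m$ so that, for all large $n$, the sum stays positive forever with probability at least $1-\eta$. At time $n'=\lceil n(p[f]^++\eta)/r[f]\rceil$, it exceeds $\alpha^{(n)}$ with probability tending to 1.

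Apply (2) at time $n'$, with $\mathbb Q$ i.i.d. $q$ and $F=\{\tau\le n',Z=0\}$. Letting $n\to\infty$ and then $\eta\to0$ gives the first inequality below. The second is symmetric.

$$E_1\,r[f]\le p[f]^+D(r\|q),\qquad-E_0\,r[f]\le(-q[f])^+D(r\|p).\tag{10}$$

Both hold for every $r$, since they are trivial when the left side is nonpositive.

As $f\ne0$, we may assume by symmetry that $\max f>0$. The first inequality forces $p[f]>0$ on $\mathcal P$. With $r=q$ it gives $q[f]\le0$, so $\min f<0$ by full support. The second inequality then forces $q[f]<0$ on $\mathcal Q$. Put $\theta_0=E_1/\min_pp[f]$ and $\theta_1=E_0/\min_q(-q[f])$. By (1) and (10), these give the required certificates. ∎

### A. Proof of achievability in Theorem 3

Take $f$ from Lemma 3 and let $-h/\lambda<s<h/(1-\lambda)$. By (4), Lemma 6 applies to $f+s$ with $\theta_0=1-\lambda$, $\theta_1=\lambda$ and

$$E_1=(1-\lambda)\Big(\frac h\lambda+s\Big),\qquad E_0=\lambda\Big(\frac h{1-\lambda}-s\Big).$$

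These are all the positive points on the line $(1-\lambda)E_0+\lambda E_1=h$. Hence $\mathcal F\subseteq\mathcal E_{\rm W}$. Taking $\lambda=1/2$ in (6) now gives $\rho_{\rm W}(c)\le c+4$.

### B. Proof of converse in Theorem 3

Consider the construction of Section IV-B with $T>G$. Let $(E_0,E_1)\in\mathcal E_{\rm W}$, and take $f,\theta_0,\theta_1$ from Lemma 6. Write $u_z[f]=\langle w,z\rangle-m$. Since $u_0\in\mathcal Q$, we have $m>0$. Since $u_{(G,0)}$ and $u_{(0,G)}$ lie in $\mathcal P$, both coordinates of $w$ are positive. Rescale $f$, and with it $\theta_0$ and $\theta_1$, so that $w=(1-\lambda,\lambda)$.

Let $\kappa$ attain $g(\lambda)$. Evaluating the certificates at $u_0$ and $u_\kappa$ gives

$$E_0\le\theta_1m,\qquad E_1\le\theta_0(g(\lambda)-m).$$

In particular, $0<m<g(\lambda)$. Next apply (1) and (8) to $r=u_{(0,T)}$ and to $r=u_{\kappa-(T,0)}$:

$$\theta_0(\lambda T-m)\le\epsilon T,\qquad\theta_1\big((1-\lambda)T-g(\lambda)+m\big)\le\epsilon T.$$

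By (7), both $\lambda\theta_0$ and $(1-\lambda)\theta_1$ are at most $\epsilon/(1-G/T)$. Therefore

$$(1-\lambda)E_0+\lambda E_1\le\frac{\epsilon g(\lambda)}{1-G/T}.\tag{11}$$

Carry out the construction of Section VI-B with $T=2G/\delta$ and tolerance $\delta/2$. The right side of (11) is then at most $h(\lambda)/(1-\delta/2)^2$, so $(1-\delta)\mathcal E_{\rm W}\subseteq\mathcal F$.

For the lower bound on $\rho_{\rm W}(c)$, use Lemma 5 with $G=c-\log(4c^2)\ge3$ and $T=G^2$. The range is at most $c$. By (11), the loss is at least

$$(G-2)(1-1/G)\ge G-3\ge c-2\log c-5.\qquad∎$$

## VIII. Discussion

The divergences in our examples are small, and this is necessary for a large loss with one sum. Let $\ell_0$ and $\ell_1$ be the two log-likelihood ratios of [1], and put

$$f=\log(1+e^{\ell_0})-\log(1+e^{\ell_1}).$$

Then $q[e^f]\le2$, and Jensen's inequality gives $p[f]\ge D(\mathcal P\|\mathcal Q)-\log2$. The symmetric bounds hold for $-f$. By Lemma 1, $D_f$ is within $\log4$ of the optimal exponent in both directions.

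Our lower bounds concern scores that stay fixed during a run. They do not cover tests that change their score in response to the data, such as those of [10]. We also leave open the size of the correction to $\rho_{\rm W}(c)\sim c$.

## Appendix A: Proof of the Converse in Lemma 2

Let $\mu>0$ be the least probability of a letter under any member of the family, and put $\Lambda=\log(1/\mu)$. Then $D(r\|q)\le\Lambda$ for every distribution $r$ and every member $q$.

Fix $\eta\in(0,1)$. We find $\sigma$ and $C$, independent of the test and its score, such that $\bar\tau\le n$ implies

$$\Big(1-\eta-\sum_{l\ne i}\pi_{l|i}\Big)\log\frac1{\pi_{i|j}}\le n\big(D_f(\mathcal P_i\|\mathcal P_j)+(2\Lambda+1)\eta\big)+C.\tag{12}$$

Let $(p,q,r)$ attain $D_f:=D_f(\mathcal P_i\|\mathcal P_j)$. In both cases below, $X$ is i.i.d. $p$, and we construct a second sequence $X'$, with sums $S'_t$, that imitates $X$. Under $\mathbb Q$, the sequence $X'$ is instead i.i.d. $q$ and independent of $X$.

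### A. Tests with $k$ sums

Put $\tilde r=(1-\eta)r+\eta p$, so that $\tilde r[f]=p[f]$ and $\tilde r\ge\eta\mu$. Define

$$W_t=\sum_{s\le t}\big(\mathbf 1_{X'_s}-\mathbf 1_{X_s}-\tilde r+p\big)\in\mathbb R^{\mathcal X}.$$

Then $S'_t-S_t=\sum_xW_t(x)f(x)$. In Euclidean norm, $\|S'_t-S_t\|^2\le k|\mathcal X|\,\|W_t\|^2$.

Let $x_t$ minimize $W_t(x)$. Under $\mathbb P$, given the past, draw $X'_{t+1}$ independently of $X_{t+1}$ from $r_t=(1-\eta)\tilde r+\eta\mathbf 1_{x_t}$. Convexity gives $D(r_t\|q)\le D_f+2\eta\Lambda$.

The increment $W_{t+1}-W_t$ has norm at most 3 and conditional mean $\eta(\mathbf 1_{x_t}-\tilde r)$. The coordinates of $W_t$ sum to zero, so with $\gamma=\eta^2\mu/\sqrt{|\mathcal X|}$,

$$\langle W_t,\eta(\mathbf 1_{x_t}-\tilde r)\rangle\le-\eta^2\mu\,(\max W_t-\min W_t)\le-\gamma\|W_t\|.$$

The Hessian of $\|w\|^3$ has norm $6\|w\|$. Taylor's theorem gives

$$\begin{aligned}
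\mathbb E_{\mathbb P}\big[\|W_{t+1}\|^3-\|W_t\|^3\mid\text{past}\big]&\le-3\gamma\|W_t\|^2+27(\|W_t\|+3)\\
&\le C_1-\gamma(\|W_t\|+3)^2,
\end{aligned}\tag{13}$$

where $C_1$ depends only on $\gamma$.

Give the test the readings $Y_t=S_t+\sigma\xi_t$ under $\mathbb P$, and $Y_t=S'_t+\sigma\xi_t$ under $\mathbb Q$. It then faces i.i.d. $p$ under $\mathbb P$ and i.i.d. $q$ under $\mathbb Q$. Include its private randomness at time 0. For the steps $(X_t,X'_t,Y_t)$,

$$d_t\le D_f+2\eta\Lambda+\frac{k|\mathcal X|}{2\sigma^2}(\|W_{t-1}\|+3)^2.$$

Summing (13) over $0\le t<\min(\tau,m)$ and letting $m\to\infty$ gives

$$\mathbb E_{\mathbb P}\sum_{t=1}^{\tau}(\|W_{t-1}\|+3)^2\le C_1n/\gamma.$$

Choose $\sigma^2\ge k|\mathcal X|C_1/(2\gamma\eta)$. Then (2), with $F=\{Z=i\}$, gives (12).

### B. Threshold tests

By symmetry, take $i=0$ and $j=1$. A test with a constant score has $\pi_{0|1}+\pi_{1|0}=1$ and can be discarded. After transforming the thresholds, we may assume that $\min f=0$ and $\max f=f(x^*)=1$. Then $p[f]\le1-\mu$.

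Under $\mathbb P$, let $X'$ be independent of $X$. Set $X'_t=x^*$ for $t\le m$, and draw the later samples i.i.d. from $(1-\eta)r+\eta\mathbf 1_{x^*}$. The increments of $S'_t-S_t$ are independent, lie in $[-1,1]$, and have mean at least $\eta\mu$. The first $m$ are nonnegative. For a suitable $m=m(\eta,\mu)$, Hoeffding's inequality gives

$$\mathbb P(S'_t<S_t\text{ for some }t)\le\sum_{t>m}e^{-t\eta^2\mu^2/2}\le\eta.$$

Let $\tau$ be the stopping time of the test run on $X$. Let $F$ be the event that the test run on $X'$ has decided 0 by time $\tau$. If $S'_t\ge S_t$ for all $t$ and the run on $X$ decides 0, then $F$ occurs. Thus $\mathbb P(F)\ge1-\eta-\pi_{1|0}$, while $\mathbb Q(F)\le\pi_{0|1}$. Also

$$\sum_{t\le\tau}d_t\le m\Lambda+\tau(D_f+\eta\Lambda).$$

So (2) again gives (12).

### C. Passing to one score

Let $E$ be achievable in either class. Apply (12) with $\delta=\eta$ and $n$ large. This gives scores $f_\eta$ such that

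$$\liminf_{\eta\to0}D_{f_\eta}(\mathcal P_i\|\mathcal P_j)\ge E_{i|j}\quad\text{for all }i\ne j.$$

Along a subsequence, the subspaces $V_{f_\eta}$ have the same dimension and converge. Their limit is $V_f$ for a score $f$ with $k$ components, where $k=1$ for threshold tests.

Let $(p,q,r)$ attain $D_f(\mathcal P_i\|\mathcal P_j)$, and let $0<s<1$. The distribution $p+s(r-p)$ is strictly positive, so it is a limit of distributions in $p+V_{f_\eta}$. Hence $E_{i|j}\le D(p+s(r-p)\|q)$. Letting $s\to1$ gives $E_{i|j}\le D_f(\mathcal P_i\|\mathcal P_j)$. ∎
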